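# SHARP ASYMPTOTICS FOR OPTIMAL BUNDLES OF HYPERPLANES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the sharp asymptotics, as $l\to\infty$, of the best approximation of a standard Gaussian vector in $\mathbb R^d$, $d\ge2$, by a union of $l$ linear or affine hyperplanes. For every $r>0$ the least mean $r$-th power of the distance is $(c_r+o(1))l^{-r}$, uniformly in $d$. The constant is explicit, and $c_2=\pi^2/6$. Equally spaced hyperplanes through a subspace of codimension two are asymptotically optimal. We deduce the asymptotically best error bound for bundles of linear hyperplanes over all data sets, and the asymptotic form of a conjecture on Gaussian minima.

*2020 Mathematics Subject Classification.* Primary 41A44; Secondary 41A65, 52C17, 60G15.

*Key words and phrases.* Optimal bundles, diameter, quantization, planks, Gaussian minima.

## 1. Introduction

Aldroubi, Cabrelli and Molter [2] posed the following problem. Given a finite set $Y=\{f_k\}$ in a Hilbert space, find subspaces $V_1,\dots,V_l$ of dimension at most $n$ which minimize
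$$\sum_k\min_{1\le j\le l}d(f_k,V_j)^2 .$$
A solution is an *optimal bundle*. Cuenya, Levis and Rodriguez [9] replaced the sum of squares by a monotone norm and called the least error the *diameter* of $Y$. They proved existence for suitably summable countable data in every Banach space which is 1-complemented in its bidual.

These results do not say how large the diameter is, or where the subspaces should be placed. We answer both questions asymptotically as $l\to\infty$, for hyperplanes in Euclidean space and isotropic data. Such data are also the worst case.

Fix $r>0$ and let $d\ge2$. For a countable set $Y=\{f_k\}\subset\mathbb R^d$ and a random vector $X$ in $\mathbb R^d$, put
$$E_l(Y)^r=\inf\sum_k\min_j d(f_k,V_j)^r,\qquad e_l(X)=\inf\mathbb E\min_j d(X,V_j)^r,$$
where $V_1,\dots,V_l$ range over linear hyperplanes. We write $\tilde e_l(X)$ when affine hyperplanes are allowed. The *regular bundle* has normals $(\cos(\pi j/l),\sin(\pi j/l),0,\dots,0)$, $1\le j\le l$. Finally, let
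$$m_l=\inf\mathbb E\min_{1\le j\le l}|X_j|^r,$$
the infimum being over all Gaussian vectors $(X_1,\dots,X_l)$ with unit variances and arbitrary means and correlations. A standard Gaussian vector $g$ satisfies $m_l\le\tilde e_l(g)\le e_l(g)$ in every dimension.

Our main result, Theorem 3.2, is that
$$\lim_{l\to\infty}l^rm_l=c_r:=\Big(\frac{\pi}{\sqrt2}\Big)^r\,\frac{\Gamma(1+r/2)}{r+1},\tag{1.1}$$
and that the regular bundles attain this limit. For least squares it follows that in the inequality
$$E_l(Y)^2\le\frac{\pi^2}{6\,d\,l^2}\sum_k|f_k|^2,$$
which holds for all $Y\subset\mathbb R^d$, the constant is asymptotically best possible as $l\to\infty$.

For approximation by $l$ points, sharp asymptotics are given by Zador's theorem; see [14], and [3] for recent extensions. Its proof treats small cubes separately. This cannot be done with hyperplanes, since each of them crosses many cubes. For flats, upper bounds for data on manifolds were obtained in [8]. We know of no earlier determination of the constant in (1.1).

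For the maximal distance on a sphere, the optimality of the regular bundle was conjectured by Fejes Tóth [11] and proved by Jiang and Polyanskii [15]. Proofs by polynomials are in [19, 12]. For mean distances, the estimates of [13] give the order of $m_l$; when $r=2$ they place $l^2m_l$ between $\pi/6$ and $\pi$. Litvak [18] asked for the minimizer among centered vectors, and Kunisky [16] conjectured that it comes from the regular bundle for all $l$ and $r$. Formula (1.1) proves this up to a factor $1+o(1)$, and without centering. We do not prove the conjecture for fixed $l$. Without centering, the statement for fixed $l$ is false (Example 3.1).

The proof works on two scales. Near a point we use a measure version of Bang's lemma [5]; compare [4] on partial coverings by planks. Globally we count polynomials by a local Bergman kernel estimate, in the manner of Landau [17] and Berman [6]. This gives a volume inequality in phase space. A connection between planks and phase space was proposed in [1].

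Section 2 contains the global inequality and its comparison with the local bound. In Section 3 we prove (1.1) and its consequences. In Section 4 we give two properties of all asymptotically optimal bundles.

## 2. Estimates for measures on hyperplanes

We denote by $\gamma_d$ the standard Gaussian measure, by $\varphi$ the density of $\gamma_1$, and by $\chi_k$ the length of a standard Gaussian vector in $\mathbb R^k$. Throughout, $a=\sqrt{2/\pi}$ and $\tau$ is a copy of $\chi_3$ independent of everything else. Thus $\tau$ has density $at^2e^{-t^2/2}$, and
$$\mathbb E\chi_1=\mathbb E\tau^{-1}=a,\qquad\mathbb E\tau=2a.$$
By Chebyshev's inequality we mean that nondecreasing functions of one random variable are nonnegatively correlated.

Let $\mu$ be a finite measure on $S^{d-1}$, of mass $|\mu|$. For a subspace $L$ we write $\mu(L)$ for $\mu(L\cap S^{d-1})$. For an invertible matrix $T$ put
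$$M_T(\mu)=\int\frac{Tu\otimes Tu}{|Tu|^2}\,d\mu(u).$$
The next lemma is contained in [7].

**Lemma 2.1.** *If $\mu(L)<|\mu|\dim L/d$ whenever $0<\dim L<d$, then $M_T(\mu)=(|\mu|/d)I$ for some $T$.*

Let $\lambda=\lambda(\mu)=\max_{L\ne\{0\}}\mu(L)/\dim L$. The maximum exists by upper semicontinuity. If $\mu\neq0$, write $|\mu|=(N+\theta)\lambda$ with $N$ a positive integer and $0\le\theta<1$, and define
$$B(\mu)=(1-\lambda)_+^N\,(1-\theta\lambda)_+,\qquad B(0)=1 .$$

**Lemma 2.2.** *If $\lambda(\mu)<1$, then $B(\mu)\le\sup\det(I-M_T(\mu))$, where the supremum is over positive definite $T$ with $M_T(\mu)<I$.*

*Proof.* Let $\lambda<\lambda'<1$. Add to $\mu$ a multiple of the uniform measure so that the total mass is $d\lambda'$. Lemma 2.1 and polar decomposition give a positive definite $T$ with $M_T(\mu)\le\lambda'I$. The eigenvalues $t_i$ of $M_T(\mu)$ lie in $[0,\lambda']$ and have sum $|\mu|$. Under these constraints, concavity of $\log(1-t)$ shows that $\prod(1-t_i)$ is least when at most one $t_i$ lies in $(0,\lambda')$. Now let $\lambda'\downarrow\lambda$. □

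Let $Z(\mu)$ be the convex set with support function $h_{Z(\mu)}(y)=\int|\langle y,u\rangle|\,d\mu(u)$. For a compact convex set $Z\subset\mathbb R^d$ define
$$W(Z)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(-\frac12\max_{z\in Z}|\xi+z|^2\Big)\,d\xi .$$
This function is continuous and at most $1$. For a centered $k$-dimensional ball of radius $t$ it equals
$$w_k(t)=\mathbb E\exp(-t\chi_k-t^2/2).$$

**Lemma 2.3.** *For $t\ge0$ we have $w_k(t)\le\exp(-t\,\mathbb E\chi_k-t^2/4)$ and $w_3(t)\ge e^{-at}w_1(t)$.*

*Proof.* Put $I_k(t)=\int_0^\infty s^ke^{-ts-s^2/2}ds$ and $p_k=I_k/I_{k-1}$. Then $(\log w_k)'=-t-p_k$ and $p_k(0)=\mathbb E\chi_k$. Integration by parts gives $p_k(p_{k+1}+t)=k$.

Write $p=p_k$ and $y=p_{k+1}-p_k=k/p-p-t$. By Cauchy–Schwarz $y>0$, and $y<(k+1)/t$. Since $p'=-py$,
$$y'=(k/p+p)y-1,\qquad y''=(k/p+p)y'+(y+t)y^2 .$$
If $y'\ge0$ at some point, then $y$ increases from there on, which contradicts $y\to0$. Hence $y'<0$.

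Since $k/p>p$, it follows that $2py<1$. So $(\log w_k)''=-1+py<-1/2$, which gives the first assertion. It also follows that $p_3-p_1$ decreases from its initial value $a$, which gives the second. □

**Lemma 2.4.** *For all finite measures $\mu,\mu'$ on $S^{d-1}$,*
$$W(Z(\mu+\mu'))\le e^{-a|\mu'|}\,\mathbb E\,B(\mu/\tau).$$

*Proof.* Adding coordinates changes neither side, so let $d\ge3$. Put $Z=Z(\mu+\mu')$. We first show that if $\dim L=k\geq 1$ and $0\le p\le\mu(L)$, then
$$W(Z)\le w_k(R)\,e^{-a(|\mu|+|\mu'|-p)},\qquad R=ap/\mathbb E\chi_k.\tag{2.1}$$

Let $K$ be the ball of radius $R$ in $L$. Then $h_K(x)$ is $p$ times the average of $|\langle x,u\rangle|$ over the unit vectors $u\in L$. Put $x(\xi)=\xi+R\xi_L/|\xi_L|$, where $\xi_L$ is the projection of $\xi$ on $L$, and $K_t=(1-t)K+tZ$. Testing in the direction of $x=x(\xi)$ gives
$$\tfrac12\max_{z\in K_t}|\xi+z|^2\ge\tfrac12|x|^2+t\,(h_Z(x)-h_K(x)),$$
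with equality for $t=0$. Therefore
$$W(K_t)\le w_k(R)\int e^{-t(h_Z-h_K)}d\Pi,$$
where $\Pi$ is the probability measure whose density with respect to $\gamma_d$ is proportional to $(1-R/|x_L|)^{k-1}1_{\{|x_L|>R\}}$.

The function $\max_{z\in K_t}|\xi+z|$ is convex in $(\xi,t)$. Marginals of log-concave functions are log-concave [20], so $\log W(K_t)$ is concave. Comparing with its slope at $0$ we get
$$\log W(Z)\le\log w_k(R)-\int(h_Z-h_K)\,d\Pi .$$
The number $\int|\langle x,u\rangle|\,d\Pi$ is the same for all unit $u\in L$. It is at least $a$ for every unit $u\in\mathbb R^d$, by Chebyshev's inequality: both the density of $\Pi$ and the Gaussian conditional mean of $|\langle x,u\rangle|$ given $|x_L|$ are nondecreasing in $|x_L|$. This proves (2.1). With $p=0$ it settles the case $\mu=0$.

Now let $\mu\ne0$. Direct integration gives
$$\mathbb E(1-\lambda/\tau)_+=w_1(\lambda),\qquad\mathbb E(1-\lambda/\tau)_+^2=w_3(\lambda).$$
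Put $q=w_3(\lambda)/w_1(\lambda)$, so that $q\ge e^{-a\lambda}$. Choose $L$, of dimension $k$, with $\mu(L)=k\lambda$; then $k\le N$. Chebyshev's inequality, for the law of $\tau$ weighted by $(1-\lambda/\tau)_+$, yields
$$\mathbb E\,B(\mu/\tau)\ge w_1(\lambda)q^{N-1}(1-\theta+\theta q)\ge w_1(\lambda)q^{N+\theta-1}\ge w_1(\lambda)q^{k-1}e^{-a(|\mu|-k\lambda)} .$$

We compare this with (2.1) for $p=k\lambda$. If $k=1$, then $R=\lambda$ and we are done. If $k=2$, apply (2.1) to a three-dimensional subspace containing $L$. Again $R=\lambda$, and $w_3(\lambda)=w_1(\lambda)q$.

If $k=3$, then $R=3\lambda/2$. If $k\ge4$, then $R^2\ge a^2k\lambda^2$, because $\mathbb E\chi_k\le\sqrt k$. In both cases $R^2\ge2\lambda^2$. Jensen's inequality gives $w_1(\lambda)\ge e^{-a\lambda-\lambda^2/2}$, so Lemma 2.3 implies
$$w_k(R)\le e^{-ak\lambda-\lambda^2/2}\le w_1(\lambda)q^{k-1}.\qquad\square$$

We identify $(u,b)\in S^{d-1}\times\mathbb R$ with the hyperplane $\langle x,u\rangle=b$, and denote its surface measure by $\mathcal H_{u,b}$. A finite measure $\nu$ on $S^{d-1}\times\mathbb R$ has *local measures* $\nu_x$ on $S^{d-1}$, defined for almost every $x$ by disintegration. For continuous $\psi$, the function $x\mapsto\int\psi\,d\nu_x$ is the density of the absolutely continuous part of $\int\psi(u)\mathcal H_{u,b}\,d\nu$.

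The following theorem is the global constraint on these measures.

**Theorem 2.5.** *If $\nu$ has compact support and mass at most $1$, then for every $c>0$*
$$\int W(Z(\pi c\,\nu_x))\,d\gamma_d(x)\ge e^{-c}.$$

*Proof.* Let $\kappa$ be the one-dimensional marginal of a smooth, radial, compactly supported probability density on $\mathbb R^d$. Let $Z_x$ have support function
$$h_x(y)=\pi c\int|\langle y,u\rangle|\,\kappa(\langle x,u\rangle-b)\,d\nu .$$
When the density is rescaled to concentrate at $0$, differentiation of measures gives $Z_x\to Z(\pi c\,\nu_x)$ for almost every $x$. By dominated convergence it suffices to prove the inequality for $Z_x$.

Consider the plurisubharmonic function
$$U(z)=c\iint\log|\langle z,u\rangle-b-t|\,\kappa(t)\,dt\,d\nu,\qquad z\in\mathbb C^d,$$
where $\langle\cdot,\cdot\rangle$ is bilinear. It satisfies $U(z)\le c\log^+|z|+O(1)$. The Cauchy transform of $\kappa$ is bounded and uniformly continuous on each closed half-plane. Its boundary values give
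$$N\big(U(x+w/N)-U(x)\big)\to\langle\nabla U(x),\operatorname{Re}w\rangle+h_x(\operatorname{Im}w)\qquad(N\to\infty),\tag{2.2}$$
uniformly for $x\in\mathbb R^d$ and bounded $w\in\mathbb C^d$. Here $\nabla U$ is the gradient on $\mathbb R^d$.

Fix $A>c$ and let $\mathcal P_N$ be the space of complex polynomials of degree at most $(A-c)N$. On $\mathbb R^d$ put
$$\omega=e^{N(U-|x|^2/2)},\qquad M(p)=\sup|p|\omega,\qquad\|p\|^2=\int|p|^2\omega^2dx .$$
We claim that for $0\neq p\in\mathcal P_N$, $z=x+iy$ and $t>0$,
$$v(z):=\frac1N\log\frac{|p(z)|}{M(p)}+U(z)\le\frac{|x|^2}2+At-\frac{|x|^2}2\tanh t+\frac{|y|^2}2\coth t.\tag{2.3}$$
Indeed, $v(x)\le|x|^2/2$ on $\mathbb R^d$, and $v\le A\log^+|z|+O(1)$. For $w\in\mathbb C^d$, the point $(w\zeta+\bar w/\zeta)/2$ is real when $|\zeta|=1$. The maximum principle on $|\zeta|>1$ therefore gives
$$v\Big(\frac{w\zeta+\bar w/\zeta}2\Big)\le A\log|\zeta|+\frac{|w|^2}4+\frac14\operatorname{Re}\big(\langle\bar w,\bar w\rangle\zeta^{-2}\big).$$
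Take $\zeta=e^t$ and $w=x/\cosh t+iy/\sinh t$. The right side becomes that of (2.3) minus $|y|^2/2$, which proves the claim.

For $x\in\mathbb R^d$ define the entire function
$$F(w)=p(x+w/N)\,\omega(x)\,e^{\langle\nabla U(x)-x,\,w\rangle}.$$
With $z=x+w/N$, formula (2.2) gives
$$|F(w)|=M(p)\exp\big(Nv(z)-N|\operatorname{Re}z|^2/2-h_x(\operatorname{Im}w)+o(1)\big),\tag{2.4}$$
uniformly in $x$, $p$ and bounded $w$. In particular $|F(w)|=(1+o(1))|p(z)|\omega(z)$ for real $w$.

By (2.3) with $t=1/N$, the functions $F/M(p)$ are locally uniformly bounded. Choose $x$ where $M(p)$ is attained. Cauchy's estimates give $|F|\ge M(p)/2$ on a ball of fixed radius about $0$. Hence, for large $N$,
$$M(p)^2\le CN^d\|p\|^2.\tag{2.5}$$

Let $k_N(x)=N^{-d}\max_{p\ne0}|p(x)|^2\omega(x)^2/\|p\|^2$. Using an orthonormal basis we see that
$$\int k_N\,dx=N^{-d}\dim\mathcal P_N\to(A-c)^d/d!.$$
By (2.3) and (2.5), $k_N(x)\le C\exp(N(2At-|x|^2\tanh t))$ for all $t\ge0$. The choices $t=0$ and $t=1$ give an integrable majorant, and a small $t$ gives $k_N(x)\to0$ for $|x|^2>2A$.

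Let $|x|^2\le2A$, and choose an extremal $p$ with $\|p\|^2=N^{-d}$. Then $|F(0)|^2=k_N(x)$, and $M(p)$ is bounded. Along a subsequence realizing $\limsup k_N(x)$, the functions $F$ converge to an entire function $F_\infty$ with $\int_{\mathbb R^d}|F_\infty|^2\le1$. Apply (2.3) with $t=t'/N$ in (2.4), and minimize over $t'>0$ in the limit. We obtain
$$|F_\infty(w)|\le C'\exp\big(\sqrt{2A-|x|^2}\,|\operatorname{Im}w|-h_x(\operatorname{Im}w)\big).$$
By the Paley–Wiener theorem, applied in each direction, the Fourier transform of $F_\infty$ is supported in
$$K_x=\{\xi:\langle\xi,y\rangle+h_x(y)\le\sqrt{2A-|x|^2}\,|y|\text{ for all }y\}.$$
So $|F_\infty(0)|^2\le(2\pi)^{-d}\operatorname{vol}K_x$, by Cauchy–Schwarz.

Put $\Phi(x,\xi)=\frac12|x|^2+\frac12\max_{z\in Z_x}|\xi+z|^2$, so that $K_x=\{\xi:\Phi(x,\xi)\le A\}$. The reverse Fatou lemma gives
$$(2\pi)^{-d}\operatorname{vol}\{\Phi\le A\}\ge(A-c)_+^d/d!.$$
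Multiply by $e^{-A}$ and integrate over $A>0$. The left side gives $\int W(Z_x)\,d\gamma_d$, and the right side gives $e^{-c}$. □

## 3. Convergence of diameters for an increasing number of hyperplanes

The distance from a standard Gaussian vector to the regular bundle has the law of $\chi_2\sin(\pi\Theta/2l)$, where $\Theta$ is independent of $\chi_2$ and uniform on $[0,1]$. Hence, for all $l$ and all $d\geq2$,
$$m_l\le\tilde e_l(g)\le e_l(g)\le\mathbb E\Big(\frac{\pi\chi_2\Theta}{2l}\Big)^r=c_r\,l^{-r}.\tag{3.1}$$
The following example shows that, among affine bundles, the regular one need not be optimal for a fixed $l$.

**Example 3.1.** Let $d=l=2$ and $r=4$. The regular bundle has error $3-8/\pi=0.453\ldots$, while the lines $x_1=\pm1$ have error $10-12a=0.425\ldots$.

We now prove the main result.

**Theorem 3.2.** *For each $l$, let $(X_1,\dots,X_l)$ be a Gaussian vector with unit variances and arbitrary means, and put $\Delta_l=\min_j|X_j|$. Then, for every $c>0$,*
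$$\liminf_{l\to\infty}\mathbb P(\tau\,l\Delta_l>\pi c/2)\ge e^{-c}.\tag{3.2}$$
*Consequently, $l^rm_l\to c_r$ for every $r>0$.*

*Proof.* We pass to a subsequence realizing the lower limit, and then take further subsequences freely. Since $\mathbb E\tau^{-2}<\infty$, a Gaussian variable $X$ with mean $b$ and variance $1$ satisfies, uniformly in $b$,
$$l\,\mathbb P(\tau\,l|X|\le\pi c/2)=c\,e^{-b^2/2}+O(1/l).\tag{3.3}$$

*Step 1. Reduction.* We show that it suffices to treat families of at most $l$ variables
$$X_j(x,x')=\langle x,v_j\rangle+\langle x',v_j'\rangle-b_j,$$
with $(x,x')$ standard Gaussian in $\mathbb R^D\times\mathbb R^{d_l}$ and $D\ge2$ fixed, which have the following properties. Here $\sigma_j=|v_j'|$.

(i) $|v_j|^2+\sigma_j^2=1$, and the $b_j$ are bounded uniformly in $l$.

(ii) $l^{-1}\sum_jv_j'\otimes v_j'\to0$ in operator norm.

(iii) There are $\sigma_0>0$ and $\delta_l\to0$ such that no $\sigma_j$ lies in $(\delta_l,\sigma_0)$.

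Write the original variables as $\langle g,u_j\rangle-b_j$, in an eigenbasis of $l^{-1}\sum u_j\otimes u_j$ with decreasing eigenvalues. The $i$-th eigenvalue is at most $1/i$. We may assume that each eigenvalue converges as $l\to\infty$; the limits have sum at most $1$.

Given $\varepsilon>0$, we can therefore choose $D$, and then $D_l\to\infty$ slowly, so that the eigenvalues with indices in $(D,D_l]$ have sum less than $\varepsilon^2$. Call these the middle coordinates, and let $x'$ consist of the later ones. Then (ii) holds. Discard the indices $j$, at most $\varepsilon l$ in number, for which the middle part of $u_j$ has squared norm greater than $\varepsilon$.

We may assume that the empirical distributions of the $\sigma_j$ converge. Choose $\sigma_0$ so that the limit gives mass less than $\varepsilon$ to $(0,\sigma_0]$. If $\delta_l\to0$ slowly enough, we obtain (iii) by discarding at most $\varepsilon l$ further indices. By (3.3), the two removals change the probability in (3.2) by at most $2\varepsilon c+o(1)$.

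Next fix the middle coordinates at values for which the conditional probability does not exceed its mean. Renormalize the variances, which lie in $[1-\varepsilon,1]$. This preserves (ii) and (iii), and at worst replaces $c$ by $c/\sqrt{1-\varepsilon}$. Finally discard the indices with $|b_j|$ above a large constant, at a cost of at most $\varepsilon+o(1)$ by (3.3). As $\varepsilon$ is arbitrary, the reduction is complete.

We may now assume that $l^{-1}\sum\delta_{(v_j,b_j)}$ converges weakly. Put $\sigma=\sqrt{1-|v|^2}$. The limit has the form $\nu+\nu'$, with $\nu$ carried by $\{\sigma=0\}$, with $\nu'$ carried by $\{\sigma\ge\sigma_0\}$, and with total mass at most $1$. Define the bounded continuous function
$$\beta(x)=\int\frac1\sigma\,\varphi\Big(\frac{\langle x,v\rangle-b}\sigma\Big)\,d\nu'.$$

*Step 2. The local bound.* We prove that, for every $s>0$,
$$\liminf_l\mathbb P(\Delta_l\ge s/l)\ge\int B(2s\nu_x)\,e^{-2s\beta(x)}\,d\gamma_D(x).\tag{3.4}$$
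Let $\vartheta_l(x)=\mathbb P(\Delta_l\ge s/l\mid x)$, and let $\vartheta$ be a weak-star subsequential limit in $L^\infty(\mathbb R^D)$. It suffices to bound $\vartheta$ from below almost everywhere by the integrand in (3.4).

Fix a positive definite $D\times D$ matrix $Q$, and put
$$\alpha(v)=\frac{s}{\langle Q^{-1}v,v\rangle+\sigma^2},\qquad\alpha_j=\frac{\alpha(v_j)}l,\qquad h_l=\sum_j\alpha_j|X_j| .$$
By (ii), $h_l$ is $\eta_l$-Lipschitz in $x'$, with $\eta_l\to0$. For a standard Gaussian $y'\in\mathbb R^{d_l}$, Gaussian concentration gives
$$h_l(x,ty')\to H(x,t):=\int\alpha(v)\,\mathbb E|\langle x,v\rangle-b+t\sigma g_1|\,d(\nu+\nu')$$
in probability, where $g_1$ is a standard normal variable. All these functions are convex in $(x,t)$. Hence there are sets $\Omega_l$ with $\gamma_{d_l}(\Omega_l)\to1$ such that the convergence is uniform for $y'\in\Omega_l$ and bounded $(x,t)$. Since $\alpha\le s/\sigma^2$,
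$$\partial_tH(x,1)=\int2\alpha\sigma\,\varphi\Big(\frac{\langle x,v\rangle-b}\sigma\Big)d\nu'\le2s\beta(x).\tag{3.5}$$

By Alexandrov's theorem [10, Chapter 6], the convex function $h=H(\cdot,1)$ has a second order expansion almost everywhere. Its Hessian is the density of the absolutely continuous part of the distributional Hessian. With $T=Q^{-1/2}$ this gives
$$T\,D^2h(x)\,T=M_T(2s\nu_x)+R(x),\qquad0\le R(x)\le2s\beta(x)\sigma_0^{-2}Q^{-1}.\tag{3.6}$$

Let $x_0$ be such a point and also a Lebesgue point of $\vartheta$. Suppose that $A=D^2h(x_0)<Q$. We claim that
$$\vartheta(x_0)\ge\det(I-Q^{-1}A)\,e^{-2s\beta(x_0)}.\tag{3.7}$$

Fix $\varepsilon>0$, and let $J$ be the closed ball with center $x_0$ and small radius $\delta$. Let $\mathcal E$ be the ellipsoid of points
$$y=x_1-Q^{-1}\big(\nabla h(x_0)+A(x_1-x_0)\big),\qquad|x_1-x_0|\le(1-\varepsilon)\delta .$$
For $(y,y')\in\mathcal E\times\Omega_l$, let $P=(x,x')$ minimize
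$$G(x,x')=\tfrac12\langle Q(x-y),x-y\rangle+\tfrac12|x'-y'|^2-h_l(x,x')$$
over $J\times\mathbb R^{d_l}$. As $l\to\infty$, the function $\min_{x'}G$ converges uniformly to
$$\tfrac12\langle Q(x-y),x-y\rangle-h(x)=\text{const}+\tfrac12\langle(Q-A)(x-x_1),x-x_1\rangle+o(\delta^2).$$
Thus $|x-x_1|<\varepsilon\delta/2$ when $\delta$ is small and $l$ is then large.

Choose signs $\epsilon_j$ with $\epsilon_jX_j(P)=|X_j(P)|$. Let $G_\epsilon$ be the quadratic function obtained from $G$ by replacing each $|X_j|$ with $\epsilon_jX_j$. Then $G_\epsilon\ge G$, with equality at $P$. Hence $P$ is the critical point of $G_\epsilon$, that is,
$$P=(y+Q^{-1}z,\;y'+z'),\qquad(z,z')=\sum_j\alpha_j\epsilon_j(v_j,v_j').\tag{3.8}$$

We now use Bang's argument. For large $l$ the point $P_j=P-2\alpha_j\epsilon_j(Q^{-1}v_j,v_j')$ is admissible. It satisfies
$$G_\epsilon(P_j)=G(P)+2\alpha_js/l,\qquad\epsilon_jX_j(P_j)=|X_j(P)|-2s/l .$$
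Changing the $j$-th sign gives
$$G(P)\le G(P_j)\le G_\epsilon(P_j)+2\alpha_j\epsilon_jX_j(P_j)=G(P)+2\alpha_j\big(|X_j(P)|-s/l\big).$$
Therefore $\Delta_l(P)\ge s/l$.

Next we compare the Gaussian densities at $x'$ and $y'$. The vector $z'$ is a subgradient of $h_l(x,\cdot)$ at $x'$, so $|z'|\le\eta_l$ and, for $t>0$,
$$t\langle y',z'\rangle\le h_l(x,(1+t)y')-h_l(x,y')+2\eta_l^2 .$$
Take $t$ and $\delta$ small, and then $l$ large. By (3.5),
$$\tfrac12|x'|^2-\tfrac12|y'|^2\le2s\beta(x_0)+\varepsilon .$$
By (3.8), the map $P\mapsto(y,y')$ is a translation on each cell on which the signs are constant. Consequently,
$$\int_J\vartheta_l\,dx\ge e^{-2s\beta(x_0)-\varepsilon}\,\gamma_{d_l}(\Omega_l)\operatorname{vol}\mathcal E,\qquad\operatorname{vol}\mathcal E=(1-\varepsilon)^D\det(I-Q^{-1}A)\operatorname{vol}J.$$
Letting $l\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in this order, proves (3.7).

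Outside one null set, (3.6) and (3.7) apply to all rational $Q$. Multiplying $Q$ by a large integer leaves $M_T$ unchanged and makes $R(x)$ tend to zero. So, for almost every $x$,
$$\vartheta(x)\ge\det(I-M_T(2s\nu_x))\,e^{-2s\beta(x)}$$
whenever $M_T(2s\nu_x)<I$. By continuity this holds for all such positive definite $T$. Lemma 2.2 gives (3.4), since $B(\mu)=0$ when $\lambda(\mu)\ge1$.

*Step 3. The global bound.* Let $\theta$ be uniform on $S^{K-1}$. Map $\nu+\nu'$ to a measure on the hyperplanes of $\mathbb R^{D+K}$ by $(v,b)\mapsto((v,\sigma\theta),b)$. Its local measure at $(x,x'')$ is $\nu_x+\mu'_{x,x''}$, where
$$|\mu'_{x,x''}|=\int\frac1\sigma\,f_{x''}\Big(\frac{\langle x,v\rangle-b}\sigma\Big)d\nu'$$
and $f_{x''}$ is the density of $\langle x'',\theta\rangle$. For standard Gaussian $x''$ and $K\to\infty$, we have $f_{x''}\to\varphi$ locally uniformly, in probability. Hence $|\mu'_{x,x''}|\to\beta(x)$ in probability. Theorem 2.5, Lemma 2.4 and bounded convergence give
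$$e^{-c}\le\int e^{-a\pi c\beta(x)}\;\mathbb E\,B(\pi c\,\nu_x/\tau)\,d\gamma_D(x).$$

By Jensen's inequality, $e^{-a\pi c\beta}\le\mathbb Ee^{-\pi c\beta/\tau}$. Both $e^{-\pi c\beta/\tau}$ and $B(\pi c\,\nu_x/\tau)$ are nondecreasing in $\tau$, so Chebyshev's inequality yields
$$e^{-c}\le\mathbb E\int B(\pi c\,\nu_x/\tau)\,e^{-\pi c\beta(x)/\tau}\,d\gamma_D(x).$$
Now (3.4) with $s=\pi c/(2\tau)$ and Fatou's lemma prove (3.2), as the law of $\tau$ has no atoms.

Finally, multiply (3.2) by $rc^{r-1}$ and integrate. Fatou's lemma and the duplication formula for $\Gamma$ give
$$\liminf_l l^r\,\mathbb E\Delta_l^r\ge\Big(\frac\pi2\Big)^r\frac{\Gamma(r+1)}{\mathbb E\tau^r}=c_r .$$
Together with (3.1), this completes the proof. □

**Corollary 3.3.** *Let $d\ge2$ and $X=S+\sigma g$. Here $g$ is standard Gaussian in $\mathbb R^d$, the pair $(S,\sigma)$ is independent of $g$, $\sigma>0$, and $\mathbb E\sigma^r<\infty$. Then*
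$$\liminf_l l^r\tilde e_l(X)\ge c_r\,\mathbb E\sigma^r .$$
*If $S$ takes values in an affine subspace of dimension $d-2$, then $l^r\tilde e_l(X)\to c_r\mathbb E\sigma^r$. If that subspace is linear, the same holds for $e_l(X)$.*

*Proof.* Conditioning on $(S,\sigma)$ gives $\tilde e_l(X)\ge m_l\,\mathbb E\sigma^r$. For the upper bound, place the regular bundle around the given subspace. □

**Example 3.4.** Let $X$ be Gaussian, and suppose that the least eigenvalue $\sigma^2>0$ of its covariance is multiple. For least squares, Corollary 3.3 gives $\tilde e_l(X)\sim\pi^2\sigma^2/(6l^2)$.

**Corollary 3.5.** *Let $d\ge2$, and let $C_{d,l}$ be the least constant such that*
$$E_l(Y)^r\le C_{d,l}\sum_k|f_k|^r$$
*for every countable $Y\subset\mathbb R^d$. Then*
$$\frac{m_l}{\mathbb E\chi_d^r}\le C_{d,l}\le\frac{c_r}{l^r\,\mathbb E\chi_d^r},$$
*and the ratio of the two bounds tends to $1$ as $l\to\infty$, uniformly in $d$. Moreover, $e_l(X)=C_{d,l}\,\mathbb E|X|^r$ for every rotation invariant $X$ with $\mathbb E|X|^r<\infty$.*

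*Proof.* Let $\theta$ be uniform on $S^{d-1}$. Averaging any bundle over all rotations gives $E_l(Y)^r\le e_l(\theta)\sum|f_k|^r$.

Conversely, take finite subsets of the sphere whose empirical measures tend to the uniform measure. The functions $\min_jd(\cdot,V_j)^r$ are equicontinuous on the sphere, so their averages converge uniformly over all bundles. Hence $C_{d,l}=e_l(\theta)$.

By homogeneity, $e_l(X)=e_l(\theta)\mathbb E|X|^r$ for rotation invariant $X$. Take $X=g$ and apply (3.1) and Theorem 3.2. □

*Remark 3.6.* Since $\sin t\le t$, the regular bundle also minimizes the mean $r$-th power of the geodesic distance to $l$ great subspheres of $S^{d-1}$, up to a factor $1+o(1)$. This is an asymptotic analogue, for mean distances, of the theorem in [15].

## 4. Properties of asymptotically optimal bundles

For Gaussian data, optimality for a single exponent determines the whole limiting distribution of the error. It also forces almost all the hyperplanes to pass close to the mean.

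**Theorem 4.1.** *In the setting of Theorem 3.2, suppose that $l^r\,\mathbb E\Delta_l^r\to c_r$ for some $r>0$. Then*

*(a) $l\Delta_l$ converges in distribution to $\pi\chi_2\Theta/2$;*

*(b) for every $\varepsilon>0$, only $o(l)$ indices satisfy $|\mathbb EX_j|>\varepsilon$.*

*Proof.* (a) The variables $2\tau l\Delta_l/\pi$ are tight. By (3.2), every subsequential limit stochastically dominates a standard exponential variable. By hypothesis its $r$-th moment is at most $\Gamma(r+1)$, so it is standard exponential.

The variables $l\Delta_l$ are tight as well. The characteristic function of $\log\tau$ is $2^{it/2}\Gamma((3+it)/2)/\Gamma(3/2)$, which has no zeros. So only one limiting law is possible for $l\Delta_l$, and the regular bundles identify it.

(b) The union bound and (3.3) give
$$1-e^{-c}\le c\,\liminf_l\frac1l\sum_je^{-(\mathbb EX_j)^2/2}.$$
Divide by $c$ and let $c\to0$. □
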